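# A Short Proof of the Iteration Complexity of the Stochastic Proximal Gradient Algorithm with Minibatches

Claude

*Autonomous unpublished manuscript*

**Abstract.** Pătrașcu, Păduraru and Irofti studied a proximal gradient method that samples both terms of a composite objective in minibatches of size $N$ and solves each proximal subproblem inexactly. Their main theorem bounds, for three stepsize policies, the number of iterations needed to reach mean-square error $\epsilon$, with leading order $1/(N\epsilon)$. We derive all three bounds from one multiplicative inequality, without function values, sums of products or a Chung-type lemma. The original statement is false without a few qualifications, which we supply and justify by examples. For decreasing stepsizes, the proof covers exactly the parameter range in which the claimed rate is true.

## 1 Introduction

In many learning models the regularizer, like the loss, is an average of too many terms to be processed at once. Group lasso and graph trend filtering are examples. Such models have the form

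$$
\min_{w\in\mathbb R^n}\;F(w):=f(w)+h(w),\qquad f(w)=\mathbb E[f(w;\xi)],\quad h(w)=\mathbb E[h(w;\xi)], \tag{1}
$$

where $f$ is smooth and strongly convex and $h$ is convex. The Stochastic Proximal Gradient algorithm with Minibatches (SPG-M) of [1] performs an inexact proximal gradient step on a fresh sample average of (1) at each iteration. Its iteration complexity, [1, Theorem 4], is the subject of this note.

**Contributions.** $(i)$ We give a short proof of that theorem. Above an error level proportional to $\mu_k/N$, where $\mu_k$ is the stepsize, the sampling noise and the inner error only weaken the contraction factor. This gives a recurrence with no additive term, and each policy follows by induction.

$(ii)$ For stepsizes $2\gamma/k$ and strong convexity constant $\sigma_f$, we obtain the $\mathcal O(1/k)$ rate whenever $4\gamma\sigma_f>1$. The threshold is exact. The recurrence of [1] yields this rate only for $\gamma\sigma_f>1$.

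$(iii)$ We identify the qualifications that the printed statement needs (Section 3.1) and show that it fails without them (Section 4).

### 1.1 Previous work

The proof in [1] extends the single-sample analysis of [2]. It compares sampled function values at three points to obtain an additive recurrence, unrolls it into a sum of products, and refers to [2, 3] for the estimate of that sum. Such recurrences are usually solved by a version of Chung's lemma [4, 5]. The related analysis of Necoara [6] also relies on lemmas of this type.

Function values can be avoided by writing the solution as the proximal image of a shifted point. Khaled and Jin [7] use contractivity of the prox in this way for the inexact stochastic proximal point method; see also [8]. The closest work is that of Madariaga [9, (3.7)–(3.9)], who applies the device to (1), with exact single-sample steps, to prove convergence without strong convexity. Our estimate (4) is his computation with minibatches, strong convexity and inner errors added. Splitting the stochastic gradient at the optimum is standard for SGD [10, 11].

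The shortest proof we can assemble from these works starts with that computation and separates the inner error by Young's inequality. It then solves an additive recurrence, using a geometric series for constant steps and Chung's lemma for decreasing ones. We keep the first step and replace the others by inequality (5). This inequality has relatives in the induction for SGD in [12, Section 2.1] and in the Lyapunov inequalities of input-to-state stability [13]. The sensitivity of $1/k$ stepsizes to their constant is well known for SGD [10, 12].

### 1.2 Preliminaries and notations

Let $w^*$ be the solution of (1). For a tuple $I$ of $N$ samples, the argument $I$ denotes an average, as in $f(w;I)=\frac1N\sum_{\xi\in I}f(w;\xi)$. All random quantities are assumed measurable.

**Assumption 1.**

$(i)$ Each $\nabla f(\cdot;\xi)$ is $L_f$-Lipschitz, $\mathbb E[\nabla f(w;\xi)]=\nabla f(w)$, and $f$ is $\sigma_f$-strongly convex with $\sigma_f>0$.

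$(ii)$ Each $h(\cdot;\xi)$ is proper, closed and convex. There are subgradients $g_h(w^*;\xi)\in\partial h(w^*;\xi)$ such that $g_F(w^*;\xi):=\nabla f(w^*;\xi)+g_h(w^*;\xi)$ has mean zero and $\Sigma^2:=\mathbb E\|g_F(w^*;\xi)\|^2<\infty$.

$(iii)$ Each $f(\cdot;\xi)$ is convex.

Condition $(iii)$ is implicit in [1]. The last display in the proof of [1, Theorem 2] applies the subgradient inequality to $F(\cdot;\xi)=f(\cdot;\xi)+h(\cdot;\xi)$, and [2, Lemma 3] justifies that step by $(iii)$. Remark 5 covers the weaker reading in which only $F(\cdot;\xi)$ is convex.

Condition $(i)$ gives $\langle\nabla f(w)-\nabla f(v),w-v\rangle\ge\sigma_f\|w-v\|^2$ and $\sigma_f\le L_f$. We use two further textbook facts.

First, the map
$$
\operatorname{prox}_{h,\mu}(v;I)=\arg\min_z\; h(z;I)+\tfrac1{2\mu}\|z-v\|^2
$$
is nonexpansive and sends $w+\mu g$ to $w$ whenever $g\in\partial h(w;I)$ [14, Propositions 12.28 and 16.44]. Hence

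$$
\|\operatorname{prox}_{h,\mu}(v;I)-w^*\|\le\|v-w^*-\mu g_h(w^*;I)\|. \tag{2}
$$

Second, a convex function $\varphi$ with $L_f$-Lipschitz gradient satisfies [14, Corollary 18.17]

$$
\|\nabla\varphi(w)-\nabla\varphi(v)\|^2\le L_f\langle\nabla\varphi(w)-\nabla\varphi(v),w-v\rangle. \tag{3}
$$

## 2 Stochastic Proximal Gradient with Minibatches

The algorithm takes a point $w^0$, stepsizes $\mu_k>0$ and tolerances $\delta_k\ge0$.

> **SPG-M.** For $k\ge0$:
>
> 1. Draw a tuple $I^k$ of $N$ i.i.d. samples, independently of the past.
> 2. Set $v^k=w^k-\mu_k\nabla f(w^k;I^k)$.
> 3. Find $w^{k+1}$ with $\|w^{k+1}-\operatorname{prox}_{h,\mu_k}(v^k;I^k)\|\le\delta_k$.

The error in step 3 may be biased and may depend on $I^k$. We measure progress by

$$
r_k:=\big(\mathbb E\|w^k-w^*\|^2\big)^{1/2}.
$$

The stepsize parameter called $\mu_0$ in [1] is written $\gamma$ here, to distinguish it from the first stepsize.

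## 3 Iteration complexity in expectation

The complete argument consists of the proofs of Theorems 2 and 4.

**Theorem 2.** *Let Assumption 1 hold and put $\lambda_k=\sigma_f-L_f^2\mu_k$. If $\mu_k\le\frac1{4L_f}$, one may instead put $\lambda_k=\frac34\sigma_f$. Then*

$$
r_{k+1}\le\Big((1-2\lambda_k\mu_k)\,r_k^2+\frac{2\mu_k^2\Sigma^2}{N}\Big)^{1/2}+\delta_k. \tag{4}
$$

*If moreover $\delta_k\le\mu_k^{3/2}/N^{1/2}$, then for every $\eta>0$,*

$$
r_{k+1}^2\le e^{-2(\lambda_k-2\eta)\mu_k}\,\max\Big\{r_k^2,\;\frac{V\mu_k}{N}\Big\},
\qquad V:=\max\Big\{\frac{\Sigma^2}{\eta},\frac1{\eta^2}\Big\}. \tag{5}
$$

*Proof.* Drop the index from $\mu_k,\lambda_k,I^k$ and write
$$
u=w^k-w^*,\qquad D=\nabla f(w^k;I)-\nabla f(w^*;I),\qquad \zeta=g_F(w^*;I).
$$
By (2),
$$
\|w^{k+1}-w^*\|\le\|u-\mu(D+\zeta)\|+\delta_k .
$$
The vector $\zeta$ is centered and independent of $u$, and $\mathbb E\|\zeta\|^2=\Sigma^2/N$. Using $\|D+\zeta\|^2\le2\|D\|^2+2\|\zeta\|^2$, we get
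$$
\mathbb E\|u-\mu(D+\zeta)\|^2\le r_k^2-2\mu\,\mathbb E\big[\langle D,u\rangle-\mu\|D\|^2\big]+2\mu^2\Sigma^2/N .
$$
Now $\mathbb E\langle D,u\rangle\ge\sigma_fr_k^2$ and $\|D\|\le L_f\|u\|$. If $\mu\le\frac1{4L_f}$, then (3) also gives $\mu\|D\|^2\le\frac14\langle D,u\rangle$. For either choice of $\lambda$, the bracket therefore has mean at least $\lambda r_k^2$. The triangle inequality in $L^2$ gives (4).

Let $M^2$ be the maximum in (5). Then $r_k\le M$, $\mu\Sigma^2/N\le\eta M^2$ and $\delta_k\le\eta\mu M$. Also $1-2\lambda\mu\ge0$, because $\sigma_f\le L_f$. Substituting in (4) and using $\sqrt{1+2x}\le1+x$,

$$
r_{k+1}\le\big(\sqrt{1-2(\lambda-\eta)\mu}+\eta\mu\big)M\le\big(1-(\lambda-2\eta)\mu\big)M\le e^{-(\lambda-2\eta)\mu}M. \tag{6}
$$

This is (5). ∎

**Remark 3.** We do not need an additive recurrence, but (4) contains one. For $\mu_k\le\frac1{4L_f}$, square (4) using $(a+b)^2\le(1+\beta)a^2+(1+1/\beta)b^2$ with $\beta=\sigma_f\mu_k/2\le1/8$:
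$$
r_{k+1}^2\le(1-\sigma_f\mu_k)\,r_k^2+\frac94\,\frac{\mu_k^2\Sigma^2}{N}+\Big(1+\frac2{\sigma_f\mu_k}\Big)\delta_k^2 .
$$
This improves on what is proved in [1, Theorem 2]. That theorem prints the coefficient $1$ in place of $\frac94$, but its proof gives $4$, and $1$ is false (Example 5).

**Theorem 4.** *Let Assumption 1 hold, let $\delta_k\le\mu_k^{3/2}/N^{1/2}$, and let $0<\epsilon<r_0^2$. Fix $\eta\in(0,\sigma_f/8]$ and define $V$ as in (5). For the last two policies, let $4\gamma\sigma_f>1$ and $s\ge1$, take $\eta$ small enough that $p:=4\gamma(\sigma_f-2\eta)\ge1$, and put $\Gamma=e^{16L_f^2\gamma^2/s}$.*

**[Constant stepsize]** *If $\mu_k=\mu:=\min\{\frac1{4L_f},\frac{\epsilon N}{V}\}$, then $r_T^2\le\epsilon$ for all*
$$
T\ge T_c:=\max\Big\{\frac{4L_f}{\sigma_f},\frac{V}{\sigma_fN\epsilon}\Big\}\log\frac{r_0^2}{\epsilon}.
$$

**[Nonincreasing stepsize]** *If $\mu_k=\frac{2\gamma}{k+s}$, then $r_T^2\le\epsilon$ for all*
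$$
T\ge T_v:=\Gamma\max\Big\{\frac{s\,r_0^2}{\epsilon},\frac{2\gamma V}{N\epsilon}\Big\}.
$$

**[Mixed stepsize]** *Use a stepsize $\mu\le\frac1{4L_f}$ for $T_1$ iterations, then continue with $\mu_{T_1+k}=\frac{2\gamma}{k+s}$. Then $r_T^2\le\epsilon$ for some $T\le T_1+T_2$, where*
$$
T_1:=\Big\lceil\frac1{\sigma_f\mu}\log\frac{2r_0^2}{\epsilon}\Big\rceil,\qquad T_2:=\frac{\Gamma V\max\{s\mu,2\gamma\}}{N\epsilon}.
$$

*Proof.* **Constant stepsize.** For any constant $\mu\le\frac1{4L_f}$, take $\lambda_k=\frac34\sigma_f$. The factor in (5) is at most $e^{-\sigma_f\mu}$, so by induction

$$
r_k^2\le\max\{e^{-\sigma_f\mu k}r_0^2,\;V\mu/N\}. \tag{7}
$$

For the stated $\mu$ and $k\ge T_c$, both entries are at most $\epsilon$.

**Nonincreasing stepsize.** Take $\lambda_k=\sigma_f-L_f^2\mu_k$ and write $t=k+s$. The factor in (5) is $e^{8L_f^2\gamma^2/t^2}e^{-p/t}$. Put
$$
B(t)=\max\Big\{\Big(\frac st\Big)^pr_0^2,\;\frac{2\gamma V}{Nt}\Big\}.
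$$
Then $r_0^2\le B(s)$ and $V\mu_k/N\le B(t)$. Moreover $e^{-p/t}B(t)\le B(t+1)$, because $e^{-1/t}\le\frac t{t+1}$ and $p\ge1$. Induction in (5), together with $\sum_{j\ge0}(j+s)^{-2}\le2/s$, gives

$$
r_k^2\le\exp\Big(\sum_{j<k}\frac{8L_f^2\gamma^2}{(j+s)^2}\Big)B(k+s)\le\Gamma B(k+s)\le\frac{\Gamma\max\{s\,r_0^2,\,2\gamma V/N\}}{k+s}. \tag{8}
$$

This is at most $\epsilon$ for $k\ge T_v$.

**Mixed stepsize.** By (7), either $r_{T_1}^2\le\epsilon$ and we are done, or $r_{T_1}^2\le V\mu/N$. In the second case, (8) started at $w^{T_1}$ gives $r_{T_1+k}^2\le\epsilon T_2/(k+s)$. Take $k=\lfloor T_2\rfloor$. ∎

The nonincreasing case used neither Assumption 1$(iii)$ nor a bound on the stepsizes. If all its stepsizes are at most $\frac1{4L_f}$ and $2\gamma\sigma_f\ge1$, then **$\Gamma$ can be replaced by $1$**, with $\eta=\sigma_f/8$. Indeed, the choice $\lambda_k=\frac34\sigma_f$ makes the factor in (5) equal to $e^{-2\gamma\sigma_f/t}$, and the same induction runs with $p=2\gamma\sigma_f$. This includes the whole range in which the recurrence of [1] yields the rate $1/k$.

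### 3.1 Recovering the original bounds

**Constant stepsize.** The policy in [1] is $\mu=2\gamma/K\le\frac1{4L_f}$, and the proof there tunes $K$ to $\epsilon$. Take $\eta=\sigma_f/8$ and $K=2\gamma V/(\epsilon N)$. Whenever this stepsize is admissible,
$$
T_c=\frac{8\max\{\Sigma^2,8/\sigma_f\}\,\log(r_0^2/\epsilon)}{\epsilon\sigma_f^2N}.
$$
This is at most an absolute constant times the first entry of the maximum stated in [1], so the second entry is unnecessary. For larger $\epsilon N$, a term independent of $N$ is unavoidable (Example 1).

**Nonincreasing stepsize.** The choice $s=1$ gives the sequence $2\gamma/1,2\gamma/2,\dots$ of [1], and
$$
T_v=\mathcal O\Big(\max\Big\{\frac{r_0^2}{\epsilon},\frac{\Sigma^2+1/\sigma_f}{N\epsilon}\Big\}\Big),
$$
which implies the stated bound. Here and in the mixed case, $\mathcal O$ hides dependence on $\sigma_f$, $L_f$ and the stepsize parameters, but none on $\epsilon,N,r_0,\Sigma$.

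The condition $4\gamma\sigma_f>1$ is missing from [1] and is necessary (Example 2). Requiring $\mu_k\le\frac1{4L_f}$ from the first step with $s=1$ would force $\gamma\sigma_f\le\frac18$, where the claim is false. One must either drop that requirement or increase $s$. Theorem 4 allows both.

**Mixed stepsize.** With $\mu=\frac{\gamma}{4L_f}$ we obtain
$$
T\le\Big\lceil\frac{4L_f}{\gamma\sigma_f}\log\frac{2r_0^2}{\epsilon}\Big\rceil+\mathcal O\Big(\frac{C}{N\epsilon}\Big),
$$
since the constant $C$ of [1] is at least $\Sigma^2+1/\sigma_f$. This is the stated bound, including its value of $T_1$.

As in the proof in [1], we restart the counter in the second phase. The schedule displayed in the statement there lets it run on, which corresponds to $s=T_1$. Inequality (8) covers that case too. Choose $\eta$ so that $p>1$ and put $X=\Gamma V\max\{\mu,2\gamma\}/(N\epsilon)$. Unless already $r_{T_1}^2\le\epsilon$, we have for $T\ge T_1$
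$$
r_T^2\le\epsilon X\max\{(T_1/T)^p,\,1/T\}.
$$
This is at most $\epsilon$ once $T\ge\max\{X,T_1^{p/(p-1)}\}$. The stated bound thus also holds without a restart, for each fixed $N$ and all small $\epsilon$. It then fails to be uniform in $N$ (Example 3).

**Remark 5.** Suppose that Assumption 1$(iii)$ is weakened to convexity of each $F(\cdot;\xi)$. Only the choice $\lambda_k=\frac34\sigma_f$ is affected. The following condensed form of the argument in [2] replaces it by $\lambda_k=\frac12\sigma_f$.

In the notation of the proof of Theorem 2, the exact proximal point $\bar w$ minimizes the $\frac1\mu$-strongly convex function
$$
m(z)=f(w^k;I)+\langle\nabla f(w^k;I),z-w^k\rangle+h(z;I)+\tfrac1{2\mu}\|z-w^k\|^2 .
$$
For $\mu\le\frac1{4L_f}$, smoothness and $\zeta\in\partial F(w^*;I)$ give
$$
m(z)\ge F(z;I)+\tfrac1{4\mu}\|z-w^k\|^2\ge F(w^*;I)+\langle\zeta,u\rangle-\mu\|\zeta\|^2 .
$$
Strong convexity of $f$ then yields
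$$
\mathbb E\|\bar w-w^*\|^2\le2\mu\,\mathbb E[m(w^*)-m(\bar w)]\le(1-\sigma_f\mu)r_k^2+2\mu^2\Sigma^2/N .
$$
Hence Theorem 4 holds with $T_c$ and $T_1$ doubled. In the mixed case one can even keep $T_1$. Since $\sqrt{1-\sigma_f\mu}<e^{-\sigma_f\mu/2}$, the first inequality in (6) gives (7) unchanged for small enough $\eta$, depending only on $\sigma_f$ and $\mu$.

## 4 Examples

One family of problems shows that the qualifications above are needed. Let $n=1$, $h=0$, $a\ge0$ and
$$
f(w;\xi)=\tfrac12(1+a\xi)w^2+\xi w,\qquad \xi=\pm1\text{ with equal probability}.
$$
Then $w^*=0$, $\sigma_f=\Sigma=1$ and $L_f=1+a$. The samples are convex when $a\le1$. Exact steps satisfy

$$
r_{k+1}^2=(1-\mu_k)^2r_k^2+\frac{\mu_k^2}{N}\,\mathbb E(aw^k+1)^2. \tag{9}
$$

**Example 1 (large batches).** Let $a=0$ and $\mu\le\frac14$. Then $r_T\ge(3/4)^Tr_0$ for every $N$, whereas the constant-stepsize bound printed in [1] tends to zero as $N\to\infty$.

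**Example 2 (the threshold).** Let $a=0$, $4\gamma\le1$ and $\mu_k=2\gamma/t$ with $t=k+s$. By (9),
$$
t\,r_{k+1}^2\ge(t-1)\,r_k^2+\frac{4\gamma^2}{Nt}.
$$
Summing gives $kr_k^2\to\infty$, uniformly in the starting point. The $\mathcal O(1/\epsilon)$ bound therefore fails for the nonincreasing policy, and also for the second phase of the mixed policy.

**Example 3 (no restart).** In the mixed policy let $a=0$, $\gamma=w^0=1$, $\mu=\frac14$, $s=T_1$ and $\epsilon=\frac1{64N}$. By (9), $r_k^2\ge4\epsilon$ for $k\le T_1$, and $r_{T_1+k}\ge(1-2k/T_1)\,r_{T_1}$. The second phase needs at least $T_1/4$ steps. This number is unbounded as $N\to\infty$, while $C/(N\epsilon)$ stays constant.

**Example 4 (nonconvex samples).** In the mixed policy let $a=99$, $N=\gamma=w^0=1$ and $\mu=\frac1{4L_f}=\frac1{400}$. During the first phase $\mathbb Ew^k>0$, so
$$
r_{k+1}^2\ge\frac{399^2+99^2}{400^2}\,r_k^2\ge e^{1/20}r_k^2,\qquad\text{and hence}\qquad r_{T_1}^2\ge\epsilon^{-20}.
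$$
For $s\ge3$, (9) gives $r_{T_1+k}^2\ge r_{T_1}^2/(k+1)^4$. Reaching accuracy $\epsilon$ then requires $k+1\ge\epsilon^{-21/4}$, so some convexity of the samples is needed.

**Example 5 (the noise coefficient).** Let $a=N=1$ and take one step of size $\mu\le\frac18$. By (9), $r_1^2\ge\mu^2+2\mu^2w^0$. For small $w^0>0$ this exceeds $r_0^2+\mu^2\Sigma^2$, contradicting the coefficient $1$ printed in [1, Theorem 2].

## 5 Conclusion

Absorbing the sampling noise and the inner error into the contraction factor reduces the analysis of SPG-M to inequality (5). The three complexity bounds of [1] follow from it by induction, with explicit constants and with the exact threshold for decreasing stepsizes.
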